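# Recognizing the matrices for which the plain Newton-min algorithm converges is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let NM be the class of matrices $M$ for which the plain Newton-min algorithm solves the linear complementarity problem $0\le x\perp(Mx+q)\ge0$ for every $q$ and from every starting point. Ben Gharbia and Gilbert asked whether this class has an analytic description and whether it can be recognized in polynomial time. We prove that recognizing it is PSPACE-complete, even among symmetric positive definite integer matrices with polynomially bounded entries. Hence, unless NP = PSPACE, neither membership nor nonmembership has certificates that can be checked in polynomial time. We also obtain symmetric positive definite matrices outside NM whose cycles are all exponentially long, whatever $q$ is, and others inside NM on which a run can be exponentially long. Finally, for matrices that need not be symmetric, we locate the onset of the difficulty. The condition $\|(\mathrm{Id}+M)^{-1}(\mathrm{Id}-M)\|_\infty\le r$ implies membership when $r\le1/2$, and leaves recognition PSPACE-complete for every fixed $r>1/2$.

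**Key-words:** linear complementarity problem, matrix class, Newton-min algorithm, positive definite matrix, primal-dual active set method, PSPACE-completeness.

## 1 Introduction

Given a real matrix $M$ of order $n$ and a vector $q\in\mathbb R^n$, the linear complementarity problem asks for a vector $x$ such that
$$\mathrm{LC}(M,q):\qquad 0\le x\perp(Mx+q)\ge0 .$$
The matrix is *nondegenerate* if its principal minors are nonzero, and a *P-matrix* if they are positive. A P-matrix with nonpositive off-diagonal entries is an *M-matrix*. The P-matrices are those for which the problem has exactly one solution for each $q$. They are also those for which the inequalities $x_j(Mx)_j\le0$, $j=1,\dots,n$, force $x=0$ [6]. When $M$ is symmetric positive definite, the problem amounts to minimizing a strictly convex quadratic function on the nonnegative orthant.

If $M$ is nondegenerate, each index set $I$ determines a *node*, the point $x$ that vanishes outside $I$ and satisfies $(Mx+q)_I=0$. The plain Newton-min algorithm goes from a point $x$ to the node of
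$$I^+:=\{j:\ x_j>(Mx+q)_j\}.\tag{1.1}$$
It is the undamped semismooth Newton method for $\min(x,Mx+q)=0$, also called the primal-dual active set method [13, 2003], and it goes back at least to Aganagić [2, 1984]. We denote by **NM** the class of nondegenerate matrices for which it reaches a solution for every $q$ and every starting point.

The M-matrices belong to NM, and Kanzow [14, 2004] bounded the number of iterations on them linearly in $n$. Ben Gharbia and Gilbert [4, 2009] found P-matrices outside NM in every order $n\ge3$. They later proved that a nondegenerate matrix is a P-matrix exactly when no $q$ produces a cycle of two nodes [5, 2013]. Cycles also occur for symmetric positive definite matrices [8, 3]. Other results involve the Cayley transform
$$S(M):=(\mathrm{Id}+M)^{-1}(\mathrm{Id}-M).$$
In the language of absolute value equations, Radons and Rump [18, 2022] proved convergence when $\|S(M)\|_\infty<1/2$, while Griewank, Bernt, Radons, and Streubel [12, 2015] gave cycles with norms arbitrarily close to $1/2$.

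The last section of [4] asks whether NM has an analytic description, or can only be bracketed ever more finely by other classes, and whether membership could be tested in polynomial time. This paper gives the following answers.

- Recognizing NM is PSPACE-complete, even for symmetric positive definite integer matrices with polynomially bounded entries (theorem 4.6). The hardness does not depend on how ties are broken, and it persists if the starting point is fixed at the origin.
- Some symmetric positive definite matrices have cycles, but only exponentially long ones. Others belong to NM and yet have exponentially long runs (proposition 4.7).
- Without symmetry, recognition is PSPACE-complete under the bound $\|S(M)\|_\infty\le r$ for each fixed $r>1/2$ (theorem 5.4). It is trivial for $r\le1/2$ (proposition 6.1).

For comparison, recognizing P-matrices [7, 1994] and sufficient matrices [16, 2026] is coNP-complete. The closest result we know is that of Kosachev [15, 2026], who proved that correctness for all linear terms of a deletion rule for quadratic minimization on a simplex is coNP-complete. PSPACE-hardness is known for predicting the simplex method on a given instance [1, 9] and for predicting threshold networks with given thresholds [10].

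Simulating a computation on one instance is not enough here, because $q$ is not part of the input. By choosing $q$, one can freeze any index and shift any threshold of a simulated circuit, and none of these damaged circuits may cycle. We therefore use a *clock*, a ring of indices that passes a pulse around with neither gain nor loss. The gates of the circuit cannot oscillate unless the clock drives them. In each turn, the clock tests the threshold of every gate, and a single failure costs more amplitude than it can afford.

Travelling pulses appear in the circulant examples of Morris [17, 2002] and of [4], and our second clock adapts the example of [12]. Using a multiphase clock to give a direction to symmetric couplings is an idea from parametron circuits [11, 1959].

Section 2 collects elementary facts on the algorithm, and section 3 describes the gates and their tests. Sections 4 and 5 attach the gates to two different clocks. Section 6 contains the convergence result, and section 7 discusses what remains open.

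## 2 The algorithm

We allow arbitrary decisions in case of a tie. Rule (1.1) is one possible choice.

**Algorithm 2.1 (plain Newton-min)** Let $M$ be nondegenerate and $I_0$ be an index set. For $t=0,1,\dots$, do the following.

1. Compute the node $x(t)$ of $I_t$. Stop if it solves $\mathrm{LC}(M,q)$.
2. Choose a set $I_{t+1}$ containing every $j$ with $x_j(t)>(Mx(t)+q)_j$ and no $j$ with $x_j(t)<(Mx(t)+q)_j$.

Starting from a point that is not a node only adds one iteration. The origin is the node of the empty set. The possible sequences $(I_t)$ do not change if $(M,q)$ is replaced by $(D_1MD_2,D_1q)$, where $D_1$ and $D_2$ are positive diagonal matrices.

Put $W:=\mathrm{Id}-M$, $y:=-x$, and $z:=Mx+q-x$. Let $d(t)$ be the indicator vector of $I_t$. An index $j$ is *on* if $d_j=1$ and *off* otherwise. The algorithm then reads
$$z(t)=q+Wy(t),\qquad y_j(t)=d_j(t)z_j(t),\tag{2.1}$$
$$d_j(t+1)=1\ \Rightarrow\ z_j(t)\le0,\qquad d_j(t+1)=0\ \Rightarrow\ z_j(t)\ge0.\tag{2.2}$$

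A *cycle of length $K$* is a $K$-periodic sequence $(I_t)_{t\in\mathbb Z}$ that satisfies (2.1)–(2.2) for some $q$, with $y$ nonconstant. An iteration leaves a node unchanged if and only if that node is a solution [4, lemma 4.1]. So a run that returns to a node after $K$ iterations without stopping yields a cycle of length $K$, by repetition of its last $K$ index sets. In particular, if $M$ has no cycle, then every run stops, for every $q$.

For a periodic real sequence $\zeta$, we write $\operatorname{osc}\zeta:=\max\zeta-\min\zeta$ and $\nabla\zeta(t):=\zeta(t)-\zeta(t-1)$. Its *range* is the interval $[\min\zeta,\max\zeta]$. The bracket $[\,\cdot\,]$ of a statement is $1$ if the statement is true and $0$ otherwise.

**Lemma 2.2 (one index)** *Let $d$ and $\zeta$ be periodic scalar sequences related as $d_j$ and $z_j$ are in (2.2). If $d$ is nonconstant, the range of $\zeta$ contains $0$. In all cases,*
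$$\operatorname{osc}(d\zeta)\le\operatorname{osc}\zeta,\qquad \operatorname{osc}((1-2d)\zeta)\le2\operatorname{osc}\zeta,$$
$$|\nabla(d\zeta)(t)-d(t)\nabla\zeta(t)|\le|\nabla\zeta(t-1)|.$$

PROOF. The first claim follows from (2.2). It implies the two bounds on oscillations, which are obvious when $d$ is constant. The left-hand side of the last inequality equals $|\nabla d(t)|\,|\zeta(t-1)|$, and $\nabla d(t)\ne0$ implies $\zeta(t-1)\zeta(t-2)\le0$. □

**Lemma 2.3 (upper bound)** *Membership of a rational matrix in NM can be decided in polynomial space.*

PROOF. Nondegeneracy is checked one minor at a time. Under rule (1.1), the algorithm fails exactly when it enters a nonconstant periodic sequence of index sets. For each index set, $z$ is a linear function of $q$ with rational coefficients of polynomial size. The vectors $q$ producing a given periodic sequence are therefore described by inequalities $z_j\ge0$ and $z_j<0$, each of polynomial size. By homogeneity, the strict ones may be replaced by $z_j\le-1$.

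If the resulting polyhedron is nonempty, it contains a rational point of polynomial size, since a minimal face is defined by at most $n$ of the corresponding equations. It thus suffices to enumerate the vectors $q$ of that size and the sets $I_0$, and to perform $2^n$ iterations for each. □

## 3 Threshold networks

Fix an integer $L\ge10$. Layer numbers and congruences are taken modulo $L$. A *network* has $N$ gates. Each gate $g$ has a layer $p(g)$, an integer threshold $\theta_g$ with $|\theta_g|\le N$, and weights $\omega_{gh}\in\{-1,0,1\}$ that vanish unless $p(h)=p(g)-1$. Boolean values $\xi_h$ on one layer determine the values
$$\xi_g=\Big[\sum_h\omega_{gh}\xi_h\ge\theta_g\Big]$$
on the next. Performing $L$ such updates defines a map $\Phi$ on the states of layer $0$. The network comes with an initial state $\xi^0$ of that layer and a distinguished gate $*$ in it. A state is *live* if $\xi_*=1$, and an orbit is live if all its states are.

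The next lemma uses the standard device of a counter with a reset.

**Lemma 3.1 (a hard problem on networks)** *For every language in PSPACE, one can build in polynomial time, from a word, a network with the following properties. If the word is in the language, the orbit of $\xi^0$ is live. Otherwise, $\Phi$ has no live periodic orbit.*

PROOF. Take a deterministic polynomial-space machine for the language. Encode its configurations cell by cell as strings $c$ of $m$ bits, with $m$ polynomial. This can be done so that each bit of the successor $c^+$ depends on boundedly many bits of $c$, halting configurations are fixed, and one bit signals acceptance. Apply the same local rules to all strings. Let $c^0$ be the initial configuration and $k$ be an $m$-bit counter. Set $\xi^0:=(c^0,0,1)$ and
$$\Phi(c,k,\xi_*):=\begin{cases}\xi^0&\text{if the acceptance bit of $c$ is }1,\\ (c^+,\ k+1\bmod 2^m,\ [k\ne2^m-1])&\text{otherwise.}\end{cases}$$
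This map is computed by fewer than ten layers of conjunctions and disjunctions of literals. These are gates of the allowed type, as are constants and copies. Copies fill the remaining layers.

An accepting computation takes at most $2^m-1$ steps, so in that case the orbit of $\xi^0$ is live. Conversely, the counter never overflows on a live periodic orbit. Such an orbit is therefore reset to $\xi^0$ and later reset again, which means that the machine accepts. □

Adding unused gates makes $N$ as large as we wish. **From now on, $N$ exceeds a constant depending only on $L$, and the constants in $O(\cdot)$ depend only on $L$.** In particular, they do not depend on $q$ or on the length of a cycle. We put $\varepsilon:=N^{-3}$. A *remainder* is a linear form in $y$ whose coefficients have absolute values summing to $O(N^{-4})$.

Our matrices have one index for each gate and some further indices forming a clock. Among the clock components of $y$, we single out $L$ and call them $Y_0,\dots,Y_{L-1}$. For a gate $g$ in layer $p$, the corresponding row of (2.1) will be
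$$z_g=q_g+Y_p+Y_{p+3}+Y_{p+6}-\varepsilon f_g+\rho_g,\tag{3.1}$$
where $\rho_g$ is a remainder and
$$f_g:=\sum_h(\omega_{gh}+\omega_{hg})y_h+\alpha_gY_{p+2}+\beta_gY_{p+5},$$
$$\alpha_g:=\theta_g-\tfrac34,\qquad\beta_g:=\theta_g-\tfrac14-\sum_h\omega_{gh}.$$
The gates act on the clock through the linear forms
$$e_i:=\sum_{p(g)=i-6}y_g-\sum_{p(g)=i-3}y_g+[i\equiv0]\big(y_*-(N+\tfrac12)Y_0\big).$$
The absolute values of the coefficients of each $f_g$ and each $e_i$ sum to $O(N)$. The *balance* of the turn starting at time $t$ is
$$B(t):=\sum_{i=0}^{L-1}(e_i-e_{i+1})(t+i).$$
We say that $y$ is *in phase $i$* if $Y_i=1+O(N^{-2})$ and $Y_j=O(N^{-4})$ for $j\not\equiv i$.

The following lemma makes no assumption on $q$.

**Lemma 3.2 (from a cycle to an orbit)** *Consider a cycle of length $K$ of a matrix with gate rows (3.1). Suppose that $\operatorname{osc}y_j=O(1)$ for all $j$, that $y(t)$ is in phase $t$ for all $t$, and that $B(t)\ge-O(1/N)$ for all $t\equiv0$. Then $L$ divides $K$, and $\Phi$ has a live periodic orbit whose period divides $K/L$.*

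PROOF. The phases show that $L$ divides $K$. Let $\varphi$ be the indicator of the residues $0,3,6$. For a gate $g$ in layer $p$, (3.1) gives a constant $\kappa_g$ such that
$$z_g(t)=\kappa_g+\varphi(t-p)+O(N^{-2}).$$
If $\varphi(t-p)=1$, then $\varphi(t-p-1)=\varphi(t-p-2)=0$, and lemma 2.2 yields
$$\nabla y_g(t)=d_g(t)+O(N^{-2}).$$

Call *tests* the following requirements: $d_g(t)=0$ for $t\equiv p(g)+3$; $d_g(t)=1$ for $t\equiv p(g)+6$; and $d_*(t)=1$ for $t\equiv0$. For $t\equiv0$, let $m(t)$ be the number of tests that fail at times $t,\dots,t+L-1$. Then
$$\begin{aligned}B(t)&=\sum_{i=0}^{L-1}\nabla e_i(t+i)+e_0(t-1)-e_0(t+L-1)\\&=\tfrac12-m(t)+e_0(t-1)-e_0(t+L-1)+O(1/N).\end{aligned}\tag{3.2}$$
The two terms in $e_0$ cancel when we average over the turns of the cycle. Hence $m(t)=0$ for some turn. By (2.2), each $z_g$ is then nonnegative at a time $\equiv p+2$ and nonpositive at a time $\equiv p+5$. Therefore $\kappa_g=O(N^{-2})$, and at all times
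$$y_g(t)=d_g(t)\varphi(t-p)+O(N^{-2}).\tag{3.3}$$
It follows that $e_0=O(1/N)$ at the times $\equiv-1$. Now (3.2) shows that no test ever fails.

Let $t-p\equiv-1$, $2$, or $5$. In (3.3), the factor $\varphi$ is then $1$ on layer $p-1$ and $0$ on layer $p+1$. Also, $Y_p$, $Y_{p+3}$, and $Y_{p+6}$ are $O(\varepsilon/N)$. With the constant $\vartheta_g:=(q_g+\rho_g(0))/\varepsilon$, we obtain
$$\frac{z_g(t)}\varepsilon=\vartheta_g-\sum_h\omega_{gh}d_h(t)-\alpha_g[t\equiv p+2]-\beta_g[t\equiv p+5]+O(1/N).\tag{3.4}$$
At $t\equiv p+2$, the tests say that layer $p-1$ is off and $z_g(t)\ge0$. At $t\equiv p+5$, they say that this layer is on and $z_g(t)\le0$. Thus
$$\theta_g-\tfrac34-O(1/N)\le\vartheta_g\le\theta_g-\tfrac14+O(1/N).$$
Using (3.4) at $t\equiv p-1$, we conclude that $d_g(t+1)=[\sum_h\omega_{gh}d_h(t)\ge\theta_g]$. The states of layer $0$ at the times $\equiv0$ therefore form an orbit of $\Phi$. It is live by the tests on the gate $*$. □

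For the converse, say that the gates are *correct at time $t\ge0$* if layer $t-3$ is off, layer $t-6$ is on, and $d(t)$ agrees on layer $t$ with the result of $t$ updates of $\xi^0$. Put
$$E_i:=\#\{g:p(g)=i-6\}-[i\equiv0](N-\tfrac12),\qquad\text{so that}\qquad\sum_{i=0}^{L-1}E_i=\tfrac12.$$

**Lemma 3.3 (one step of the simulation)** *Let $q_g=\varepsilon(\theta_g-\frac12)$ for every gate. Suppose that at time $t$ the gates are correct, $\|y\|_\infty=O(1)$, and $y$ is in phase $t$. If $t\equiv0$, suppose also that $\Phi^{t/L}(\xi^0)$ is live. Then $e_t(t)=E_t+O(1/N)$, $e_{t+1}(t)=O(1/N)$, and the gates are correct at time $t+1$.*

PROOF. Equation (3.1) gives (3.3) at time $t$, and the two estimates follow. It also gives (3.4) with $\vartheta_g=\theta_g-\frac12$. Up to $O(1/N)$, the right-hand side of (3.4) equals $\frac14$ if $t\equiv p+2$, equals $-\frac14$ if $t\equiv p+5$, and equals $\theta_g-\frac12-\sum_h\omega_{gh}d_h(t)$ if $t\equiv p-1$. These numbers have the required signs. □

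## 4 Intractability for symmetric positive definite matrices

In this section $L=10$ and $\Lambda:=N^5$. The clock is made of ten strongly coupled pairs of indices. We work with a nonsymmetric matrix, which a scaling and a principal pivot make symmetric.

**Example 4.1** The indices are the gates, the pairs $a_i,b_i$ for $i$ modulo $10$, and one more index $o$, whose only role is to allow a start at the origin. Thus $n=N+21$. Set
$$Y_i:=y_{b_i},\qquad\mu:=12N\sum_{j=1}^8(9-j)Y_j,\qquad e_i':=e_i+[i\equiv0]\,\mu .$$
Let $\Delta$ be the diagonal matrix with entries $\delta_{a_i}=\delta_o=1$, $\delta_g=\Lambda$, and $\delta_{b_i}=-\Lambda^2$. Define a matrix $F$ by
$$\begin{aligned}(Fy)_{a_{i+1}}&=\Lambda^2Y_{i+1}+\tfrac12(Y_i-Y_{i-1})+\varepsilon e_i',\\ (Fy)_{b_i}&=0,\\ (Fy)_g&=Y_p+Y_{p+3}+Y_{p+6}-\varepsilon\Big(f_g-\sum_h\omega_{hg}y_h\Big),\qquad p=p(g),\\ (Fy)_o&=\Lambda^{-3}\sum_{j\ne o}\delta_j\chi_jy_j,\qquad\text{where }\chi_j:=s_j-\sum_iF_{jb_i}s_{b_i}.\end{aligned}$$
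Here $s_j=-1$ if $j$ is $a_1$, $b_0$, a gate of layer $4$, or a gate of layer $0$ with $\xi^0_j=1$. Otherwise $s_j=1$. Finally,
$$W:=F+\Delta^{-1}F^\top\Delta\qquad\text{and}\qquad M:=\mathrm{Id}-W.\qquad\square$$

We have $W_{jk}=F_{jk}+\delta_kF_{kj}/\delta_j$. Moreover, $\chi_{a_i}=O(\Lambda^2)$ and the other $\chi_j$ are $O(1)$. Hence the gate rows have the form (3.1), and the other rows are
$$\begin{aligned}z_{a_{i+1}}&=q_{a_{i+1}}+\Lambda^2Y_{i+1}+\tfrac12(Y_i-Y_{i-1})+\varepsilon e_i'+\rho_{a_{i+1}},\\ z_{b_i}&=q_{b_i}-y_{a_i}+\rho_{b_i},\\ z_o&=q_o+\rho_o,\end{aligned}\tag{4.1}$$
where the $\rho_j$ are remainders. We write $\mathcal B:=\{b_0,\dots,b_9\}$.

**Lemma 4.2 (symmetrization)** *The matrix $M$ of example 4.1 is a P-matrix. One can compute in polynomial time a symmetric positive definite integer matrix $H$ of the same order, with entries bounded by a polynomial in $n$, that has the following property. Up to a linear bijection on $q$, the runs for $H$ are obtained from those for $M$ by replacing each index set by its symmetric difference with $\mathcal B$.*

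PROOF. The matrix $\Delta M$ is symmetric and $W_{\mathcal{BB}}=0$. Let $\mathcal C$ be the complement of $\mathcal B$. Listing $\mathcal C$ first, we get
$$|\Delta|M=\begin{pmatrix}Q&G\\-G^\top&\Lambda^2\,\mathrm{Id}\end{pmatrix},\qquad Q=Q^\top.$$
Since $\|W_{\mathcal{CC}}\|_\infty=O(N^{-2})$, the matrix $Q$ is strictly diagonally dominant with a positive diagonal, hence positive definite. So $|\Delta|M$ has a positive definite symmetric part, and $M$ is a P-matrix.

In the equation $w=|\Delta|(Mx+q)$, solve for $(w_{\mathcal C},x_{\mathcal B})$ in terms of $(x_{\mathcal C},w_{\mathcal B})$. The constant term depends bijectively on $q$, and the new matrix is
$$\begin{pmatrix}Q+\Lambda^{-2}GG^\top&\Lambda^{-2}G\\ \Lambda^{-2}G^\top&\Lambda^{-2}\,\mathrm{Id}\end{pmatrix}.$$
Its quadratic form at $(u,v)$ is $u^\top Qu+\Lambda^{-2}\|G^\top u+v\|_2^2$, which is positive definite. Exchanging $x_j$ and $w_j$ exchanges "on" and "off" for the index $j$ in algorithm 2.1 and changes nothing else. The entries above are polynomially bounded and have a polynomially bounded common denominator. Multiplying by this denominator gives $H$. □

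The next lemma describes every periodic behavior of one pair.

**Lemma 4.3 (one pair)** *Suppose that, along a cycle, two indices $a$ and $b$ satisfy $z_a=u+\Lambda^2y_b$ and $z_b=c-y_a$ for some sequences $u$ and $c$. Put $v:=(u+\Lambda^2c)/(1+\Lambda^2)$ and let $\eta\ge\max(\operatorname{osc}c,\operatorname{osc}v)$. Then $\operatorname{osc}y_a\le\operatorname{osc}u+2\eta$, and one of the following holds.*

(i) *$\operatorname{osc}y_b\le6\eta$.*

(ii) *There are a number $\gamma\neq0$ and a nonempty set $T\subset\mathbb Z$, invariant under the period of the cycle and containing no two consecutive integers, such that $|y_b(t)-\gamma[t\in T]|\le2\eta$ for all $t$ and*
$$t+1\in T\quad\Longrightarrow\quad u(t-1)\le\min(0,\gamma)\ \text{ and }\ u(t)\ge\max(0,\gamma).$$

*In both cases, $\operatorname{osc}y_b\le\operatorname{osc}u+6\eta$.*

PROOF. The numbers $c-u$, $c-v$, and $v-u$ have the same sign. Solving the two equations in each state $d_ad_b$ gives the following table.

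| state | $y_a$ | $y_b$ | $z_a$ has the sign of | $z_b$ has the sign of |
|---|---|---|---|---|
| 00 | $0$ | $0$ | $u$ | $c$ |
| 10 | $u$ | $0$ | $u$ | $c-v$ |
| 01 | $0$ | $c$ | $v$ | $c$ |
| 11 | $v$ | $c-v$ | $v$ | $c-v$ |

Checking the four rows shows that the state at time $t+1$ implies the following inequalities at time $t$:
$$00:\ c,v\ge0;\qquad11:\ c,v\le0;\qquad10:\ u\le\min(0,c);\qquad01:\ u\ge\max(0,c).\tag{4.2}$$
If neither $d_a$ nor $d_b$ is constant, two opposite states occur. There are therefore three cases.

*Case 1: $d_a$ or $d_b$ is constant.* We apply lemma 2.2 to the other index.

- If $d_a=0$, then $y_a=0$ and $\operatorname{osc}y_b\le\eta$.
- If $d_b=0$, then $y_b=0$ and $\operatorname{osc}y_a\le\operatorname{osc}u$.
- If $d_b=1$, then $y_a=d_av$ and $y_b=c-y_a$ have oscillations at most $\eta$ and $2\eta$.
- If $d_a=1$ and $d_b$ is nonconstant, then $y_b=d_b(c-v)$ has oscillation at most $2\eta$. The range of $v-u$ contains $0$, so the ranges of $u$ and $v$ meet, and $\operatorname{osc}y_a\le\operatorname{osc}u+\eta$.

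*Case 2: the states 00 and 11 occur.* By (4.2), $|c|\le\eta$ and $|v|\le\eta$ at all times. So $|y_b|\le2\eta$ and (i) holds. Outside state 10, we have $|y_a|\le\eta$. If that state occurs, it is entered with $u\le0$ and left with $u\ge\min(0,c)\ge-\eta$. The range of $u$ then meets $[-\eta,\eta]$, which gives the bound on $\operatorname{osc}y_a$.

*Case 3: the states 10 and 01 occur.* By (4.2), the ranges of $u$, $v-u$, and $c-v$ contain $0$. Hence $\operatorname{osc}y_a\le\operatorname{osc}u+\eta$ and $|c-v|\le2\eta$. Let $T$ be the set of times with state 01, and let $\gamma$ be a value of $c$ of least modulus. Then $|y_b-\gamma|\le\eta$ on $T$ and $|y_b|\le2\eta$ elsewhere. If $|\gamma|\le2\eta$, (i) holds.

Otherwise, $c$ and $v$ always have the strict sign of $\gamma$. If $\gamma>0$, state 11 never occurs by (4.2), and 01 cannot follow 00 or 01, in which $z_b>0$. If $\gamma<0$, state 00 never occurs, and 01 cannot follow 01 or 11, in which $z_a<0$. So 01 is always preceded by 10, and (4.2) gives (ii).

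The last claim follows because $|\gamma|\le\operatorname{osc}u$ in (ii). □

**Lemma 4.4 (every cycle follows the clock)** *After a positive scaling of $q$ and a shift of time, every cycle of the matrix of example 4.1 satisfies the assumptions of lemma 3.2.*

PROOF. *Amplitudes.* Put $X:=\max_j\operatorname{osc}y_j>0$, $R_i:=\operatorname{osc}Y_i$, and $R:=\max_iR_i$. By (4.1), lemma 4.3 applies to each pair $a_i,b_i$, with $u_i:=z_{a_i}-\Lambda^2Y_i$, with $\eta=O(N^{-4}X)$, and with
$$\operatorname{osc}u_{i+1}\le\tfrac12(R_i+R_{i-1})+O(N^{-2}X).$$
Using also lemma 2.2 for the gates and for $o$, we get $X\le3R+O(N^{-2}X)$. Hence $X\le4R$. Scale $q$ so that $R=1$.

Lemma 4.3 now gives $R_{i+1}\le\frac12(R_i+1)+O(N^{-2})$, that is,
$$1-R_i\le2(1-R_{i+1})+O(N^{-2}).$$
Going backwards from a pair with $R_i=1$, we find that $R_i=1+O(N^{-2})$ for all $i$. Each pair is therefore in case (ii), with a set $T_i$ and a number $\gamma_i$ of modulus $1+O(N^{-2})$.

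*Signs.* Let $\nu_i:=[\gamma_i<0]$. If $t+1\in T_{i+1}$, then $\nabla u_{i+1}(t)\ge|\gamma_{i+1}|$. This forces $\nabla Y_i(t)=1+O(N^{-2})$ and $\nabla Y_{i-1}(t)=-1+O(N^{-2})$. Hence
$$T_{i+1}\subset T_i+1+\nu_i\qquad\text{and}\qquad T_{i+1}\subset T_{i-1}+2-\nu_{i-1}.$$
By the first inclusion, all the $T_i$ have the same number of elements per period, so both inclusions are equalities. Thus the $T_i$ are translates of $T:=T_0$. Moreover, $T$ is invariant under the shifts by $\nu_i+2\nu_{i-1}$, for each $i$, and by $10+\sum_i\nu_i$.

The set $T$ is not invariant under the shift by $1$. This excludes $(\nu_{i-1},\nu_i)=(0,1)$, so the $\nu_i$ are all equal. They cannot all be $1$, since the shifts by $3$ and $20$ generate the shift by $1$. Consequently,
$$\gamma_i>0,\qquad T_i=T+i,\qquad T+10=T.$$

*Balance.* Let $t\in T_i$. Then $t\notin T_{i-1}\cup T_{i+1}$, while $t+1\in T_{i+1}$ and $t+2\in T_{i+2}$. With $\kappa_i:=q_{a_i}+\rho_{a_i}(0)$, the inequalities $u_{i+1}(t)\ge\gamma_{i+1}$ and $u_{i+2}(t)\le0$ give
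$$\kappa_{i+1}+\tfrac12\gamma_i+\varepsilon e_i'(t)\ge\gamma_{i+1}-O(N^{-4}),\qquad\kappa_{i+2}-\tfrac12\gamma_i+\varepsilon e_{i+1}'(t)\le O(N^{-4}).$$
Fix $t_0\in T$, subtract these inequalities at $t=t_0+i$, and sum over $i=0,\dots,9$. The $\kappa_i$ and the $\gamma_i$ cancel, leaving
$$B(t_0)+\mu(t_0)-\mu(t_0+9)\ge-O(1/N).\tag{4.3}$$

*Number of pulses.* Let $T$ consist of $k$ residue classes modulo $10$, and let $\mu_j$ be the coefficient of $Y_j$ in $\mu$. Then
$$\mu(t_0)-\mu(t_0+9)=\sum_{j=0}^9(\mu_j-\mu_{j-1})[t_0-j\in T]+O(1/N)=-12N(k-1)+O(1/N).$$
Indeed, $\mu_0=\mu_9=0$, the time $t_0-1$ is not in $T$, and $\mu_j-\mu_{j-1}=-12N$ for $2\le j\le9$. On the other hand,
$$B(t_0)\le\sum_i\operatorname{osc}e_i\le4(2N+1)+N+\tfrac12\le11N.$$
So (4.3) forces $k=1$, and then $B(t_0)\ge-O(1/N)$. It remains to shift time so that $T=10\,\mathbb Z$. □

**Lemma 4.5 (a run that simulates the network)** *For the matrix of example 4.1, there is a vector $q$ with the following property. If $k\ge1$ and $\xi^0,\dots,\Phi^{k-1}(\xi^0)$ are live, then every run started from $\mathcal B$ makes at least $10k$ iterations.*

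PROOF. The circulant operator $(\gamma_i)\mapsto(\gamma_{i+1}-\frac12\gamma_i-\frac12\gamma_{i-1})$ has only the constant vectors in its kernel, as one sees at a maximal component. Its image therefore consists of the vectors with zero sum. Since $\sum_iE_i=\frac12$, there are numbers $\gamma_i=1+O(N^{-2})$ such that
$$\gamma_{i+1}-\tfrac12(\gamma_i+\gamma_{i-1})=\varepsilon\big(E_i-\tfrac1{20}\big).$$
Define
$$\bar q_{b_i}:=\gamma_i,\qquad\bar q_{a_{i+1}}:=\tfrac12\gamma_{i-1}-\tfrac{\varepsilon}{40},\qquad\bar q_g:=\varepsilon(\theta_g-\tfrac12).$$
For a large $\Omega>0$, let $q_o:=-\Omega$ and $q_j:=\bar q_j+\Omega\Lambda^{-3}\chi_j$ for $j\ne o$.

Give the starting set $\mathcal B$ the time $-1$. Call $I_t$ *regular* if the gates are correct at time $t$ and its other elements are exactly $o$, $b_t$, and $a_{t+1}$.

At the node of $\mathcal B$, we have $y_{b_i}=q_{b_i}$ and $z_j=q_j+\sum_iF_{jb_i}q_{b_i}$. Up to terms independent of $\Omega$, this gives $z_j=\Omega\Lambda^{-3}s_j$ for $j\ne o$, and $z_o=-\Omega(1+O(\Lambda^{-4}))$. For large $\Omega$, this node is not a solution, since $y_{b_1}>0$, and $I_0$ is regular.

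Suppose now that $I_t$ is regular and $0\le t<10k$. Since $o$ is on, $y_o=-\Omega+\rho_o$, where $\rho_o$ does not involve $y_o$. Substitute this in the other rows, using $W_{jo}=\Lambda^{-3}\chi_j$. They keep the forms (3.1) and (4.1), with $\bar q$ in place of $q$ and with remainders that involve only the vector $y':=(y_j)_{j\ne o}$.

As $Y_{t+1}=y_{a_t}=0$, the rows of the indices that are on give
$$Y_t=\gamma_t+O(N^{-4})\|y'\|_\infty\qquad\text{and}\qquad\|y'\|_\infty\le1+|Y_t|+O(N^{-2})\|y'\|_\infty .$$
Hence $\|y'\|_\infty=O(1)$ and $Y_t=\gamma_t+O(N^{-4})$. The node is not a solution, because $x_{b_t}=-Y_t<0$. By lemma 3.3, the gates are correct at time $t+1$. That lemma and the fact that $\mu=0$ when $t\equiv0$ or $9$ also give
$$z_{a_{t+1}}=\gamma_{t+1}+\tfrac\varepsilon{40}+O(N^{-4}),\qquad z_{b_{t+1}}=-\tfrac\varepsilon{40}+O(N^{-4}),\qquad z_{a_{t+2}}=-\tfrac\varepsilon{40}+O(N^{-4}).$$
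All the other $z_{a_i}$ and $z_{b_i}$ are at least $\frac12-O(N^{-2})$, and $z_o<0$. Thus $I_{t+1}$ is regular, and the claim follows by induction. □

**Theorem 4.6 (PSPACE-completeness)** *Consider symmetric positive definite integer matrices whose entries are bounded by a suitable fixed polynomial in their order. It is PSPACE-hard to distinguish between the following two cases:*

(a) *for every $q$, every run of algorithm 2.1 stops;*

(b) *for some $q$, no run started at the origin stops.*

*In particular, recognizing NM is PSPACE-complete, both among these matrices and among all rational matrices.*

PROOF. Given a word, form the network of lemma 3.1, the matrix $M$ of example 4.1, and the matrix $H$ of lemma 4.2. The origin for $H$ corresponds to the set $\mathcal B$ for $M$. If the word is in the language, lemma 4.5 shows that $H$ satisfies (b). If it is not, lemmas 4.4 and 3.2 show that there is no cycle, so $H$ satisfies (a). Since PSPACE is closed under complementation, the last claim follows with lemma 2.3. □

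The same construction has two consequences that involve no complexity class.

**Proposition 4.7 (long cycles and long runs)** *There is a constant $c>0$ such that, for every large $n$, there are symmetric positive definite matrices $H_1$ and $H_2$ of order $n$ with the following properties.*

(i) *$H_1\notin\mathrm{NM}$, and every cycle of $H_1$, for every $q$, has length at least $2^{cn}$.*

(ii) *$H_2\in\mathrm{NM}$, and for some $q$ the algorithm needs at least $2^{cn}$ iterations from the origin.*

PROOF. An $m$-bit counter $k$ is incremented by $O(m)$ gates, since each carry is a single conjunction. Take $m$ proportional to $n$ and add unused gates to reach $N=n-21$. With $\xi^0=(0,1)$, consider
$$\Phi_1(k,\xi_*)=(k+1\bmod2^m,\ 1),\qquad\Phi_2(k,\xi_*)=(k+1\bmod2^m,\ [k\ne2^m-1]).$$
For $\Phi_1$, the orbit of $\xi^0$ is live and every periodic orbit has period $2^m$. For $\Phi_2$, the first $2^m$ states of that orbit are live, but no periodic orbit is. Apply lemmas 3.2, 4.2, 4.4, and 4.5. □

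## 5 Intractability for norm bounds above 1/2

We now drop symmetry and use a circulant clock, whose length $L$ is a large constant.

**Example 5.1** The indices are the gates and the residues $i$ modulo $L$, and $Y_i:=y_i$. The gate rows are (3.1) with $\rho_g=0$. The other rows are
$$z_i=q_i-\pi_i+\varepsilon e_i,\qquad\text{where }\pi_i:=\sum_{l=1}^{L-1}2^{1-l}Y_{i-l}.\tag{5.1}$$
These rows define $W$ and $M=\mathrm{Id}-W$. □

Since $\pi_{i+1}=Y_i+\frac12\pi_i-2^{1-L}Y_{i+1}$, we have
$$z_{i+1}=q_{i+1}-\tfrac12q_i+\tfrac12(z_i-2Y_i)+2^{1-L}Y_{i+1}+\varepsilon(e_{i+1}-\tfrac12e_i).\tag{5.2}$$

**Lemma 5.2 (the Cayley transform)** *Any matrix $A$ with $\|S(A)\|_\infty<1$ is a P-matrix. If $M$ is the matrix of example 5.1, and $D$ is diagonal with entries $6$ on the gates and $1$ elsewhere, then $M':=D^{-1}MD$ satisfies $\|S(M')\|_\infty\le\frac12+2^{2-L}$.*

PROOF. If $x_j(Ax)_j\le0$ for all $j$, then
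$$\|x+Ax\|_\infty\le\|x-Ax\|_\infty=\|S(A)(x+Ax)\|_\infty .$$
So $x+Ax=0$, and hence $x=0$.

For the second claim, suppose that $(\mathrm{Id}+M')z=(\mathrm{Id}-M')v$. Equivalently, $z=D^{-1}WDy$ with $y:=(z+v)/2$. Let $m:=\max(\|z\|_\infty,\|v\|_\infty)$, so that $\|y\|_\infty\le m$. The gate rows give $|z_g|\le(\frac36+O(N^{-2}))m$. Identity (5.2), with $q=0$ and $z_i-2Y_i=-v_i$, gives $|z_{i+1}|\le(\frac12+2^{1-L}+O(N^{-2}))m$. Thus $\|z\|_\infty\le(\frac12+2^{2-L})m$. This proves both the nonsingularity of $\mathrm{Id}+M'$ and the bound. □

**Lemma 5.3 (every cycle follows the clock)** *Let $L$ be large enough. After a positive scaling of $q$ and a shift of time, every cycle of the matrix of example 5.1 satisfies the assumptions of lemma 3.2.*

PROOF. *Amplitudes.* Put $R_i:=\operatorname{osc}z_i$ for the clock indices, $R:=\max_iR_i$, and $X:=\max_j\operatorname{osc}y_j>0$. Lemma 2.2 gives $X\le3R+O(N^{-2}X)$. We can therefore assume that $R=1$ and $X\le4$. In this proof, $\approx$ means equality up to an absolute constant times $L2^{-L}$.

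Let $\sigma_i:=1-2d_i$, so that $z_i-2Y_i=\sigma_iz_i$. By (5.2) and lemma 2.2,
$$R_{i+1}\le\tfrac12\operatorname{osc}(\sigma_iz_i)+2^{2-L}\le R_i+2^{2-L}.$$
Hence $R_i\approx1$ and $\operatorname{osc}(\sigma_iz_i)\approx2$ for all $i$. So $d_i$ is nonconstant, the range of $z_i$ contains $0$, and $\sigma_iz_i$ has maximum $\approx1$ and minimum $\approx-1$. There is thus a sign $\nu_i\in\{-1,1\}$ such that $\zeta_i:=\nu_iz_i$ has minimum $\approx0$ and maximum $\approx1$. Comparing maxima determines the constant term in (5.2):
$$\zeta_{i+1}(t)\approx\tfrac12+\tfrac12\nu_i\nu_{i+1}\sigma_i(t)\zeta_i(t).\tag{5.3}$$
In particular, if $\zeta_{i+1}(t)\approx0$ or $\zeta_{i+1}(t)\approx1$, then $\zeta_i(t)\approx1$.

*Signs.* Fix $i$ and choose $t$ with $\sigma_{i+2}(t)z_{i+2}(t)\approx-1$. Then $\zeta_{i+2}(t)\approx1$ and $\sigma_{i+2}(t)=-\nu_{i+2}$. By (2.2), $\zeta_{i+2}(t-1)\le0$, so $\zeta_{i+2}(t-1)\approx0$. Using (5.3) twice, we get $\zeta_{i+1}\approx1$ and $\zeta_i\approx1$ at both times $t-1$ and $t$. Now (2.2) gives $\sigma_i(t)=\nu_i$, and (5.3) at time $t$ gives $\nu_{i+1}=1$. So all the $\nu_i$ equal $1$.

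Let $T_i:=\{t:d_i(t)=1\}$, which is nonempty. If $t+1\in T_{i+1}$, then $z_{i+1}(t)\approx0$, and (5.3) gives $t\in T_i$ and $z_i(t)\approx1$. Counting elements per period, we obtain $T_i=T+i$ for a set $T$ with $T+L=T$. Moreover, $Y_i\approx1$ on $T_i$ and $Y_i=0$ elsewhere.

*Balance and number of pulses.* At a time $t\in T_i$, we have $z_{i+1}\le0$, $\pi_{i+1}\le Y_i+\frac12\pi_i$, and $Y_i=q_i-\pi_i+\varepsilon e_i$. Therefore
$$q_{i+1}-q_i+\tfrac12\pi_i(t)\le\varepsilon(e_i-e_{i+1})(t).\tag{5.4}$$
Summing at the times $t_0+i$, with $t_0\in T$, gives $\varepsilon B(t_0)\ge\frac12\pi_0(t_0)\ge0$. On the other hand, $\varepsilon B(t_0)\le\varepsilon\sum_i\operatorname{osc}e_i=O(N^{-2})$. A second residue class in $T$ would give $\pi_0(t_0)\ge2^{1-L}$, which is impossible for large $N$. After a shift of time, we thus have $T=L\mathbb Z$.

Finally, let $\gamma_i:=q_i+\varepsilon e_i(0)$. On $T_i$ we have $\pi_i=0$, so $Y_i=\gamma_i+O(N^{-2})$. By (5.4), $\gamma_{i+1}\le\gamma_i+O(N^{-2})$ all around the ring, so the $\gamma_i$ agree up to $O(N^{-2})$. Dividing $q$ by $\gamma_0\approx1$ ends the proof. □

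**Theorem 5.4 (PSPACE-completeness above 1/2)** *For every fixed $r>1/2$, recognizing NM is PSPACE-complete among the rational P-matrices $M$, not necessarily symmetric, that satisfy $\|S(M)\|_\infty\le r$.*

PROOF. Fix $L$ large enough for lemma 5.3 and such that $\frac12+2^{2-L}\le r$. Given a word, form the network of lemma 3.1 and the matrices $M$ and $M'$ of lemma 5.2. These two matrices have the same sequences of index sets. If the word is not in the language, they have no cycle, by lemmas 5.3 and 3.2.

Suppose that the word is in the language. Take
$$q_g:=\varepsilon(\theta_g-\tfrac12),\qquad q_0:=1,\qquad q_{i+1}:=q_i+\varepsilon\big(E_i-\tfrac1{2L}\big),$$
which is consistent around the ring since $\sum_iE_i=\frac12$. Assume that at time $t$ the gates are correct and that $t\bmod L$ is the only clock index that is on. We choose $I_0$ so that this holds for $t=0$.

As in lemma 4.5, the rows of the indices that are on give $\|y\|_\infty=O(1)$ and $Y_t=q_t+\varepsilon e_t=1+O(N^{-2})$. So the node is not a solution. By lemma 3.3, the gates are correct at time $t+1$ and
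$$z_{t+1}=q_{t+1}-q_t-\varepsilon(e_t-e_{t+1})=-\tfrac{\varepsilon}{2L}+O(\varepsilon/N)<0.$$
The other clock components of $z$ are at least $\frac12-O(N^{-2})$. The assumption therefore holds at time $t+1$, and the run never stops. We conclude with lemma 2.3. □

## 6 Convergence for norms at most 1/2

The constant in theorem 5.4 cannot be lowered. The next result is essentially due to Radons and Rump [18]. We give a short proof that covers equality and arbitrary ties.

**Proposition 6.1 (convergence up to 1/2)** *If $\mathrm{Id}+M$ is nonsingular and $\|S(M)\|_\infty\le1/2$, then every run of algorithm 2.1 stops, for every $q$.*

PROOF. By lemma 5.2, $M$ is a P-matrix. Suppose that it has a cycle. With $S:=S(M)$ and $\sigma_k:=1-2d_k$, equation (2.1) becomes
$$z_j(t)=\text{constant}-\sum_kS_{jk}\,\sigma_k(t)z_k(t).$$
The number $R:=\max_j\operatorname{osc}z_j$ is positive, since otherwise $y=\min(z,0)$ would be constant. Among the $j$ with $\operatorname{osc}z_j=R$, choose one for which $z_j$ is extremal at the largest number of times per period. Choose $k$ with $S_{jk}\ne0$.

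Let $z_j$ be maximal at $t_+$ and minimal at $t_-$. Each $\sigma_lz_l$ has oscillation at most $2R$, and $\sum_l|S_{jl}|\le\frac12$. So $\sigma_kz_k$ must differ by exactly $2R$ between these two times. By lemma 2.2, the range of $z_k$ is then $[0,R]$ or $[-R,0]$, and $|z_k(t_\pm)|=R$. Thus $z_k$ is extremal whenever $z_j$ is, and also at a further time, at which it vanishes. This contradicts the choice of $j$. □

## 7 Perspective

Of the two outcomes considered in [4], an exact description of NM or an endless bracketing, theorem 4.6 gives the second in the following sense. Unless the polynomial hierarchy equals PSPACE, every matrix class whose recognition lies in that hierarchy differs from NM on infinitely many symmetric positive definite matrices. This applies in particular to any class defined by polynomial-time conditions imposed on all principal submatrices, on all principal pivot transforms, or on all sign changes.

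The symmetric matrices of section 4 have condition numbers that grow with $n$, while the matrices of section 5 are not symmetric. We have not determined whether recognition remains PSPACE-complete for symmetric positive definite matrices of bounded condition number. Banded matrices are not covered either, since our clocks are coupled to every gate. Finally, our results concern the plain algorithm. They leave open the other question of [4], whether a modified algorithm can solve the problem in polynomial time for all P-matrices.

## References

[1] I. Adler, C. Papadimitriou, A. Rubinstein (2014). On simplex pivoting rules and complexity theory. arXiv:1404.3320.

[2] M. Aganagić (1984). Newton's method for linear complementarity problems. *Mathematical Programming*, 28, 349–362.

[3] N.F. Armijo, Y. Bello-Cruz, G. Haeser (2022). On the convergence of iterative schemes for solving a piecewise linear system of equations. arXiv:2206.06945.

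[4] I. Ben Gharbia, J.Ch. Gilbert (2009). Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. INRIA Research Report 7160. Journal version: *Mathematical Programming*, 134 (2012), 349–364.

[5] I. Ben Gharbia, J.Ch. Gilbert (2013). An algorithmic characterization of P-matricity. *SIAM Journal on Matrix Analysis and Applications*, 34, 904–916. Part II: adjustments, refinements, and validation, same journal, 40 (2019).

[6] R.W. Cottle, J.-S. Pang, R.E. Stone (2009). *The Linear Complementarity Problem*. SIAM, Philadelphia.

[7] G.E. Coxson (1994). The P-matrix problem is co-NP-complete. *Mathematical Programming*, 64, 173–178.

[8] F.E. Curtis, Z. Han, D.P. Robinson (2015). A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Computational Optimization and Applications*, 60, 311–341.

[9] J. Fearnley, R. Savani (2014). The complexity of the simplex method. arXiv:1404.0605.

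[10] E. Goles, P. Montealegre, V. Salo, I. Törmä (2015). PSPACE-completeness of majority automata networks. arXiv:1501.03992.

[11] E. Goto (1959). The parametron, a digital computing element which utilizes parametric oscillation. *Proceedings of the IRE*, 47, 1304–1316.

[12] A. Griewank, J.-U. Bernt, M. Radons, T. Streubel (2015). Solving piecewise linear systems in abs-normal form. *Linear Algebra and its Applications*, 471, 500–530.

[13] M. Hintermüller, K. Ito, K. Kunisch (2003). The primal-dual active set strategy as a semismooth Newton method. *SIAM Journal on Optimization*, 13, 865–888.

[14] Ch. Kanzow (2004). Inexact semismooth Newton methods for large-scale complementarity problems. *Optimization Methods and Software*, 19, 309–325.

[15] A. Kosachev (2026). Minimum-coordinate elimination on a simplex: polynomial first-step safety and coNP-complete correctness. arXiv:2610.33908.

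[16] H. Ma, L.A. Végh, A. Vladu (2026). Newton steps are faster for linear complementarity problems. arXiv:2611.07815.

[17] W. Morris (2002). Randomized pivot algorithms for P-matrix linear complementarity problems. *Mathematical Programming*, 92A, 285–296.

[18] M. Radons, S.M. Rump (2022). Convergence results for some piecewise linear solvers. *Optimization Letters*, 16, 1663–1673.
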